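# A Short Comparison Proof of Convergence for Semi-Markov Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof that Q-learning converges with probability 1 in semi-Markov decision processes (SMDPs), the main convergence theorem in Parr's framework for temporal abstraction. The iterates are compared with a fixed table lying just above or just below the optimal Q-function. Adding the tail of a convergent noise series makes the largest excess over this table eventually monotone, and its limit can only be zero. The only probabilistic result used is the convergence of $L^2$-bounded martingales. The results on converting policies to actions follow in a few lines. The same comparison handles undiscounted problems whenever the Bellman equation has a unique solution.

## 1 Introduction

Parr (1998) explains many forms of temporal abstraction by treating a policy, run until it stops, as one action of an SMDP. The learning guarantees of that framework rest on his Theorem 1, which says that the SMDP Q-learning rule of Bradtke and Duff (1995) converges with probability 1. His proof sketch adapts the stochastic approximation argument of Jaakkola, Jordan and Singh (1994).

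That argument is long because the size of the noise depends on the iterates, which are not known in advance to be bounded. Shorter arguments for ordinary Q-learning measure the noise at the optimal Q-function and use the fact that every sampled backup is a contraction by the same factor (Wainwright 1019; Kara & Yüksel 2024). In an SMDP the sampled discount is random and may be arbitrarily close to 1.

This paper measures the noise at a table slightly *away* from the optimum. There the expected update points strictly back toward the optimum, and this fixed margin does the work of the contraction. The proof needs no boundedness lemma, no Robbins–Monro lemma and no induction over shrinking error bounds. It allows history-dependent exploration and learning rates, unbounded rewards of finite variance, and arbitrarily short or long actions.

The next section fixes notation, and Section 3 contains the whole proof. Section 4 applies the theorem to abstract actions, and Section 5 removes the discount. Section 6 divides earlier proofs into three groups and compares them with this one.

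## 2 Markov Decision Processes

We assume familiarity with Markov decision processes (MDPs); see Puterman (1994). There are finitely many states, each with a finite, nonempty set of actions. We write $i=(s,a)$ for a state-action pair and call a real function of such pairs a *table*. Inequalities between tables, including strict ones, are meant in every entry, and a constant added to a table is added to every entry. Define

$$V_U(s)=\max_a U(s,a),\qquad m(U)=\max\{0,\ \max_i U(i)\}.$$

For any tables $Q,U$, any state $s$ and either sign $\sigma\in\{+1,-1\}$,

$$\sigma\,\big(V_Q(s)-V_U(s)\big)\le m\big(\sigma(Q-U)\big). \tag{1}$$

To see this, evaluate both tables at an action that maximizes $Q(s,\cdot)$ if $\sigma=+1$, or $U(s,\cdot)$ if $\sigma=-1$.

## 3 Semi-Markov Decision Processes

In an SMDP, an action runs for a random time $t$, earns an accumulated discounted reward $\rho$, and ends in a state $s'$. With discount factor $\beta$, later rewards are scaled by $\gamma=\beta^t$. Each pair $i$ thus determines a joint distribution of $(\rho,\gamma,s')$, with expectation $E_i$. The three components may depend on one another in any way. We assume

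$$0\le\gamma\le 1,\qquad E_i[\rho^2]<\infty .$$

The SMDP is *discounted* if $\beta(i)=E_i[\gamma]<1$ for every $i$. For $0<\beta<1$, this excludes only actions that take no time with probability 1.

The Bellman operator is

$$(BU)(i)=E_i\big[\rho+\gamma V_U(s')\big].$$

In a discounted SMDP, (1) makes $B$ a contraction in the maximum norm. Its unique fixed point is the optimal Q-function $Q^*$.

Q-learning starts from any table $Q_0$. At step $n$, the agent is at a pair $i_n$ and picks learning rates $\alpha_n(i)\ge 0$ that vanish for $i\ne i_n$. Let $\mathcal F_n$ be the history up to and including these choices. The agent then observes $(\rho_n,\gamma_n,s'_n)$, whose conditional distribution given $\mathcal F_n$ is the one belonging to $i_n$, and sets

$$Q_{n+1}(i)=Q_n(i)+\alpha_n(i)\big[\rho_n+\gamma_nV_{Q_n}(s'_n)-Q_n(i)\big]. \tag{2}$$

Parr asks that learning rates and exploration be suitable. We impose only the standard conditions: with probability 1, for every $i$,

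$$\sum_n\alpha_n(i)=\infty,\qquad \sum_n\alpha_n(i)^2<\infty. \tag{3}$$

**Theorem 1** *In a discounted SMDP, under (3), $Q_n\to Q^*$ with probability 1.*

**Proof** We establish the following comparison.

> **(C)** If a fixed table $U$ and a sign $\sigma$ satisfy $\sigma(BU-U)<0$, then with probability 1, $\limsup_n\sigma\big(Q_n(i)-U(i)\big)\le 0$ for every $i$.

This suffices. The table $U=Q^*+\sigma\varepsilon$ has $\sigma(BU-U)(i)=-\varepsilon(1-\beta(i))<0$, so we may apply (C) with both signs and $\varepsilon=1,\frac12,\frac13,\dots$

*Bounding one step.* Choose $\delta>0$ with $\sigma(BU-U)\le-3\delta$, and put

$$D_n=\sigma(Q_n-U),\qquad \xi_n=\sigma\big[\rho_n+\gamma_nV_U(s'_n)-(BU)(i_n)\big].$$

Then

$$\sigma\big[\rho_n+\gamma_nV_{Q_n}(s'_n)-U(i_n)\big]=\gamma_n\,\sigma(V_{Q_n}-V_U)(s'_n)+\sigma(BU-U)(i_n)+\xi_n .$$

The first term on the right is at most $m(D_n)$, by (1) and $0\le\gamma_n\le1$. Hence (2) gives, for every $i$,

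$$D_{n+1}(i)\le D_n(i)+\alpha_n(i)\big[m(D_n)-D_n(i)-3\delta+\xi_n\big]. \tag{4}$$

*Removing the noise.* Since $U$ is fixed, $E[\xi_n\mid\mathcal F_n]=0$ and $E[\xi_n^2\mid\mathcal F_n]\le c$ for a constant $c$. It follows that $\sum_k\alpha_k(i)\xi_k$ converges with probability 1. Indeed, keeping only the terms with $\sum_{j\le k}\alpha_j(i)^2\le K$ gives a martingale with second moments at most $cK$, and an $L^2$-bounded martingale converges almost surely (Williams 1991, Chapter 12). By (3), on almost every path some integer $K$ keeps all the terms.

Fix a path on which these series converge and (3) holds, and define

$$X_n(i)=D_n(i)+\sum_{k\ge n}\alpha_k(i)\xi_k .$$

Then $X_n-D_n\to0$. So for all large $n$ and all $i$, we have $m(D_n)-D_n(i)\le m(X_n)-X_n(i)+\delta$, and also $\alpha_n(i)\le1$. Adding $\sum_{k>n}\alpha_k(i)\xi_k$ to both sides of (4) yields, for these $n$,

$$X_{n+1}(i)\le\big(1-\alpha_n(i)\big)X_n(i)+\alpha_n(i)\big(m(X_n)-2\delta\big). \tag{5}$$

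*Taking the limit.* The right side of (5) is at most $m(X_n)$. Thus $m(X_n)$ is eventually nonincreasing and has a finite limit $L\ge0$. Once $m(X_n)\le L+\delta$, (5) gives

$$X_{n+1}(i)-(L-\delta)\le\big(1-\alpha_n(i)\big)\big(X_n(i)-(L-\delta)\big).$$

The product of the factors $1-\alpha_n(i)$ tends to zero because $\sum_n\alpha_n(i)=\infty$. Hence $\limsup_nX_n(i)\le L-\delta$ for each of the finitely many $i$. Therefore $L\le\max\{0,L-\delta\}$, which forces $L=0$. Since $X_n-D_n\to0$, this proves (C). ■

The tail in $X_n$ depends on the future. This is harmless, as no expectation is taken after it is introduced.

## 4 Policies as actions

Consider an MDP with bounded rewards and $0<\beta<1$, and a stochastic finite state controller $\pi$. When launched at $s$, the controller begins in its initial machine state and runs for $t\ge1$ steps, collecting rewards $r_0,r_1,\dots$ and stopping at $s'$. Put

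$$\rho=\sum_{k<t}\beta^kr_k,\qquad\gamma=\beta^t, \tag{6}$$

with $\gamma=0$ and $s'$ arbitrary if it never stops. The next two results are Parr's Theorems 2 and 3. The argument for the first is the known one behind the option models of Sutton, Precup and Singh (1999).

**Theorem 2** *If stopping at $x$ is worth $V(x)$, the expected discounted return of $\pi$ from $s$ is $b+\sum_xc_xV(x)$, where $b$ and the $c_x$ do not depend on $V$, $c_x\ge0$, and $\sum_xc_x\le\beta$. The coefficient $c_x$ is positive exactly when $\pi$ stops at $x$ with positive probability.*

**Proof** The return is $\rho+\gamma V(s')$. Take expectations, with $b=E[\rho]$ and $c_x=E[\gamma\mathbf 1\{s'=x\}]$. ■

Parr's cumulative reward and discount rules compute (6) on-line, as a running sum and a running product, and perform update (2) when the controller stops.

**Theorem 3** *Suppose the agent chooses among finitely many controllers, each stopping with probability 1, and (3) holds. Then with probability 1, $Q_n(s,\pi)$ converges to the expected discounted return of running $\pi$ from $s$ and choosing controllers optimally afterward.*

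**Proof** By the Markov property, the distribution of $(\rho,\gamma,s')$ given the history at launch depends only on $(s,\pi)$. Also $\rho$ is bounded and $\gamma\le\beta$. Theorem 1 applies. ■

## 5 Removing the discount

Parr notes in a footnote that one can take $\beta=1$ if every policy reaches an absorbing state. The proof of (C) never used $\beta(i)<1$, so only the choice of $U$ has to change. We prove a more general statement.

**Theorem 4** *In any SMDP, discounted or not, suppose that $B$ has exactly one fixed point $Q^*$ and that (3) holds. Then $Q_n\to Q^*$ with probability 1.*

**Proof** Let $\varepsilon>0$ and $W=Q^*+\varepsilon$. The operator $B$ is monotone and continuous, and $Q^*\le BW\le W$. So $B^kW$ decreases to a fixed point, which must be $Q^*$. Choose $K\ge1$ with $B^KW<W$. By continuity, the monotone operator $H=B+\eta$ satisfies $H^KW\le W$ for some $\eta>0$. Take the entrywise minimum

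$$U=\min\{W,HW,\dots,H^{K-1}W\}.$$

Then $BU+\eta=HU\le\min\{HW,\dots,H^KW\}\le U$. Thus (C) gives $\limsup_n Q_n\le U\le Q^*+\varepsilon$ with probability 1.

Using $W=Q^*-\varepsilon$, $H=B-\eta$ and a maximum reverses these inequalities and gives $\liminf_n Q_n\ge Q^*-\varepsilon$. Let $\varepsilon\to0$ along a sequence. ■

For an undiscounted problem with a reward-free absorbing state, omit that state from the tables. Set $\gamma=0$ (with $s'$ arbitrary) on transitions into it, and $\gamma=1$ otherwise. The map $Q\mapsto V_Q$ is then a bijection from fixed points of $B$ to solutions of the Bellman equation for state values.

Call a stationary policy *proper* if it is absorbed with probability 1 from every state. Bertsekas and Tsitsiklis (1991) show that the optimal value function is the only solution of the Bellman equation, provided that a proper policy exists and every improper stationary policy has value $-\infty$ at some state. Theorem 4 therefore covers this whole class, including Parr's case, in which every policy is proper.

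## 6 Earlier proofs

The proofs most relevant here fall into three groups, according to how they handle the noise.

### 6.1 Replay arguments

Watkins and Dayan (1992) build from the observed transitions a second MDP whose optimal values are the iterates, and show that it approximates the true MDP. Regehr and Ayoub (2021) give an elementary account for a constant discount. It uses the replay construction, a quoted Robbins–Monro theorem and an iterated error estimate. None of these is needed above.

### 6.2 Noise measured at the iterate

Jaakkola, Jordan and Singh (1994) and Tsitsiklis (1994) write the sampled backup as $BQ_n$ plus noise. They control the growth of this noise by rescaling, and then shrink an error bound repeatedly. For the class in Section 5, Tsitsiklis's proof requires bounded iterates, and establishing this in general was the subject of a separate paper (Yu & Bertsekas 2013). Here boundedness is a by-product of (5). Those two papers also allow updates based on outdated table entries, which rule (2) does not involve.

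### 6.3 Noise measured at the optimum

Szepesvári and Littman (1999) and Wainwright (2019) compare Q-learning with an auxiliary recursion whose backups use $Q^*$. The closest argument to ours, and the simplest earlier proof of almost sure convergence known to me, is of this kind (Kara & Yüksel 2024, Theorem 2.1). It treats a constant discount and learning rates given by reciprocal visit counts, and it permits non-Markovian data. It already avoids a separate boundedness proof by exploiting a decreasing maximum.

That proof has four stages:

1. The auxiliary noise recursion tends to zero.
2. The remaining error decreases while it is above a threshold.
3. The error stays below the threshold once it gets there.
4. A succession of shrinking bounds forces it to get there.

General learning rates would require a Robbins–Monro lemma in the first stage. The other stages use a bound below 1 on every sampled discount, which fails for exponentially distributed durations, for example.

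In Section 3, the first stage reduces to the fact that the tails of a convergent series vanish. The other three are replaced by the single limit $L$. The additive margin in (5) is what removes both the threshold cases and the need for a bound below 1.

## 7 Discussion

The proof separates two facts. Each sampled backup is monotone and nonexpansive, which is enough to keep Q-learning asymptotically below any table that $B$ strictly lowers and above any table that $B$ strictly raises. Discounting serves only to supply $Q^*$ and such tables near it. The argument gives no rate of convergence. Parr's off-line results on state reduction and iterative abstraction (his Theorems 4 and 5) do not depend on the learning theorem and are not treated here.

## 8 Acknowledgment

Several devices are borrowed. Measuring noise at a fixed table and tracking a decreasing maximum come from the work in Section 6.3. Adding the tail of the noise series is the perturbed-state device of stochastic approximation (Kushner & Yin 2003). Passing to strict subsolutions and supersolutions is standard in comparison proofs for differential equations. In Theorem 4, iterating $B$ from a shift of $Q^*$ follows Tsitsiklis (1994), and taking a minimum of iterates is a familiar construction for monotone maps (see, e.g., Gaubert & Gunawardena 2004). The contribution here is their combination in (C), which I have not seen elsewhere.
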